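# Excess-Risk Optimality of Jackknife Model Averaging for Composite Quantile Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Jackknife model averaging for composite quantile regression is known to be asymptotically optimal for a prediction error that includes the irreducible noise. Later results for quantile model averaging remove the noise term, but require every average of the candidates to be dominated by its bias. We prove oracle inequalities for the excess prediction error of the unmodified jackknife estimator that remain informative when bias and variance are balanced. For nested models with at most $\bar p$ sub-Gaussian covariates and $K$ well-spaced quantile levels, the remainder is $(1+\bar p/K^2)/n+(\bar p/n)^2$, up to logarithms. For smooth designs, $1+\bar p/K^2$ is replaced by its cube root. In particular, if $\bar p\le\min(K^2,\sqrt n)$, optimality holds once the oracle excess error exceeds $1/n$ by a logarithmic factor. No weight choice is optimal in general at the level $1/n$. A second inequality treats arbitrary candidate sets. Throughout, $K$ is unrestricted and $\bar p$ may be within a logarithmic factor of $n$.

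## 1 Introduction

Quantile regression (QR), due to Koenker and Bassett (1978), estimates conditional quantiles by minimizing the check loss. Composite quantile regression (CQR; Zou and Yuan, 2008) fits $K$ quantile levels with a common slope. Both require a choice of covariates, and model averaging replaces this choice by a weighted combination of fitted models.

For least squares, Hansen (2007) and Hansen and Racine (2012) chose the weights by the Mallows and jackknife criteria. Peng, Li and Yang (2023) and Peng (2025) gave non-asymptotic analyses that cover candidate sets rich enough to balance bias and variance. These arguments use the explicit linear form of least squares fits.

Lu and Su (2015) introduced jackknife model averaging (JMA) for QR, and Wang et al. (2023) combined it with screening. Wang and Zou (2019) extended JMA to CQR. With $M$ models of dimension at most $\bar p$, their Theorem 3.1 states that the ratio of the prediction error of JMA to that of the best weights tends to one. Its conditions include $MK^2\bar p^2\log n/n\to0$ and $\bar p^4/n\to0$. Yu, Zhang and Liang (2025) give a framework for general losses.

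Xu et al. (2023) pointed out that such a ratio says little when some candidate is consistent, because the noise dominates both its terms. They proposed the *excess* prediction error instead. Optimality in this sense has been proved for multifold cross-validation by Xu et al. (2023), Gu, Liu and Zhang (2025), and Wan, Fang and Jiang (2025). In these results the smallest excess error of the averaged pseudo-true models must dominate the unsquared estimation error. It must be much larger than $\bar p/\sqrt n$ in Gu, Liu and Zhang (Assumption 3.3), and than $\sqrt{\bar p/n}$ for dense candidates in Wan, Fang and Jiang (Assumption 6). Since estimation adds only about $\bar p/n$ to the excess error of a candidate, these conditions exclude every candidate set containing a model that balances bias and variance.

We prove excess-risk optimality in this regime, for the estimator of Wang and Zou as it stands. To our knowledge the result is new even for $K=1$. The proof has three main ingredients.

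1. We bound the effect of deleting one observation on a CQR fit. The bound improves as $K$ grows.
2. A convexity argument passes from sparse weight vectors to the whole simplex.
3. We show that the errors of nested CQR fits can cancel by at most a logarithmic factor.

Several techniques are borrowed. Leave-one-out sums are controlled by the dyadic argument of Bousquet, Klochkov and Zhivotovskiy (2020), which Yuan and Li (2023) extended to $L^q$ stability. Sparsification is Maurey's method; see Lecué (2013) for its use in aggregation. Summing over interpolating bases goes back to the finite-sample density formula of Koenker and Bassett (1978). Lemma A.1(ii) is a Bahadur expansion of the type in He and Shao (2000).

Section 2 sets up the estimator, Section 3 states the results, and Section 4 concludes. Assumptions and proofs are in the Appendixes.

## 2 Model framework and estimator

### 2.1 Composite quantile regression

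Let $z_i=(x_i,y_i)$, $i\le n$, be independent copies of $z=(x,y)\sim P$, with $n\ge3$. The covariate vector may be infinite, and all objects may depend on $n$. Let $\mathcal H_0$ be the closed linear span in $L^2(P)$ of the centered covariates. Fix levels $0<\tau_1<\dots<\tau_K<1$.

A predictor is a vector $g=(g_1,\dots,g_K)$ with $g_k=b_k+h$, where the *intercepts* $b_k$ are real and the *slope* $h$ lies in $\mathcal H_0$. Write $\mathcal G_0$ for the space of predictors. The loss is
$$\ell(g,z)=\frac1K\sum_{k=1}^K\rho_{\tau_k}(y-g_k(x)),\qquad \rho_\tau(r)=r(\tau-1\{r\le0\}).$$
Let $g^0$ minimize $R(g)=E\ell(g,z)$ over $\mathcal G_0$, and let $\mu$ be its slope. Wang and Zou assume $y=x^T\beta+\varepsilon$ with $P(\varepsilon\le b_k\mid x)=\tau_k$. In that case $g^0$ is the vector of true conditional quantiles. We do not need this model to hold.

### 2.2 Model averaging estimator

Candidate $m\in\{1,\dots,M\}$ restricts the slope to a subspace $\mathcal H_m\subset\mathcal H_0$ of dimension $p_m\ge1$. Let $\mathcal G_m$ be the resulting space of predictors, and put
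$$\bar p=\max_mp_m,\qquad d_m=\min_{h\in\mathcal H_m}\{E(\mu-h)^2\}^{1/2}.$$
The pseudo-true predictor $g_m^*$ minimizes $R$ over $\mathcal G_m$, so that $g_0^*=g^0$. The CQR fit $\hat g_m$ minimizes $\sum_i\ell(g,z_i)$ over $\mathcal G_m$. Ties are broken by any measurable rule based on the observations being fitted. For $w$ in the unit simplex $\mathcal W\subset\mathbb R^M$, the averaged predictor is $\hat g_w=\sum_mw_m\hat g_m$.

## 3 Weight selection and asymptotic property

### 3.1 Leave-one-out CV criterion

Let $\hat g_m^{-i}$ be the fit without $z_i$. The jackknife weight $\hat w$ is any minimizer over $\mathcal W$ of
$$CV_n(w)=\frac1n\sum_{i=1}^n\ell\Big(\sum_mw_m\hat g_m^{-i},z_i\Big).$$

### 3.2 Asymptotic property of estimator

The composite prediction error and its excess are
$$\mathrm{CPE}_n(w)=R(\hat g_w),\qquad L(w)=\mathrm{CPE}_n(w)-R(g^0).$$
Assumptions 1–4 are stated in Appendix A and involve a single constant $C_0$. Assumptions 1–2 concern the tails of $x$ and the conditional density. Assumption 3 says that the levels are well spaced, and Assumption 4 that the design is smooth. Define
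$$r_n=\begin{cases}\bar p/n&\text{under Assumptions 1–2},\\[2pt] (1+\bar p/K^2)/n+(\bar p/n)^2&\text{under Assumptions 1–3},\\[2pt] (1+\bar p/K^2)^{1/3}/n+(\bar p/n)^2&\text{under Assumptions 1–4}.\end{cases}\tag{3.1}$$
The following results hold in each of these three cases. The exponents $a$ and $a'$ depend only on $C_0$.

**Theorem 3.1.** *Suppose $\mathcal H_1\subsetneq\dots\subsetneq\mathcal H_M$. Let $0<\epsilon<1$ and $\Lambda=(\epsilon^{-1}\log n)^a$. If $\Lambda\bar p\le n$, then with probability at least $1-1/n$,*
$$L(\hat w)\le(1+\epsilon)\inf_{w\in\mathcal W}L(w)+\Lambda r_n .$$

*Proof.* See Appendix F.

**Theorem 3.2.** *Let the candidates be arbitrary. Let $0<\epsilon<1$ and $\Lambda=\log^a(nM)$. If $\Lambda\bar p\le n$, then with probability at least $1-1/n$,*
$$L(\hat w)\le(1+\epsilon)\inf_{w\in\mathcal W}L(w)+\frac\Lambda\epsilon\left[\sqrt{\frac{\bar p\,r_n}n}+\min\left\{\frac{M+\sqrt{M\bar p}}n,\ \frac1{\sqrt n}+\frac{\bar p^{1/3}}{n^{2/3}}\right\}\right].$$

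*Proof.* See Appendix G.

**Corollary 3.1.** *Let $n\to\infty$ with $\bar p\log^{a'}(nM)\le n$.*

*(i) For arbitrary candidates and any $K$, $\mathrm{CPE}_n(\hat w)/\inf_w\mathrm{CPE}_n(w)\to1$ in probability.*

*(ii) If the candidates are nested and $\xi_n:=\min_m(d_m^2+p_m/n)\ge r_n\log^{a'}n$, then*
$$\frac{L(\hat w)}{\inf_{w\in\mathcal W}L(w)}\to1\quad\text{in probability}.$$

*Proof.* See Appendix G.

**Remark 1.** Part (i) is the conclusion of Wang and Zou, now with $K$ unrestricted, $\bar p$ nearly of order $n$, and $M$ allowed to be exponential in a power of $n$. The price is that our covariates are sub-Gaussian, whereas they assume eighth moments.

Part (ii) is the main improvement. Because $\xi_n$ includes the variance, the candidates may be nearly or exactly correct. For non-nested candidates, the bracket in Theorem 3.2 is always $O(\{\bar p+\min(M,\sqrt n)\}/n)$. It is $o(\bar p/n)$ when $M=o(\bar p)$ and $nr_n=o(\bar p)$.

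**Remark 2.** Take independent standard normal covariates, an independent logistic error, coefficients $\beta_j=j^{-\alpha-1/2}$, and equally spaced levels in a fixed compact subinterval of $(0,1)$. Let model $m$ use the first $m$ covariates, for $m\le\bar p\le\sqrt n$. Bias and variance balance at dimension $n^{1/(2\alpha+1)}$, and $n\xi_n\ge cn^{1/(2\alpha+1)}$.

The earlier conditions quoted in Section 1 force $\bar p=o(n^{1/(4\alpha+1)})$, so they exclude the best dimension. Corollary 3.1(ii) applies to every $\bar p\le\sqrt n$. It covers all $\alpha>0$ if $K\ge\sqrt{\bar p}$, and all $K\ge1$ if $0<\alpha<5/2$.

**Remark 3.** No weight choice is optimal in general when $\xi_n\asymp1/n$. Let $K=1$, $\tau_1=1/2$ and $y=\theta x_2/\sqrt n+\varepsilon$, with $x_1,x_2,\varepsilon$ independent standard normal. Use the models $\{x_1\}$ and $\{x_1,x_2\}$. Lemma A.1(ii) and Taylor's formula give, uniformly in $w$,
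$$nL(w)=A_n+c\{w_2(Z_n+\theta)-\theta\}^2+o_p(1).$$
Here $A_n=O_p(1)$ does not depend on $w$, and $Z_n$ has a nondegenerate centered normal limit. If a rule $\tilde w$ is optimal at $\theta=0$, then $\tilde w_2\to0$ in probability. By contiguity the same holds at $\theta=1$. There, $n\{L(\tilde w)-\inf L\}=c+o_p(1)$ on $\{Z_n>0\}$, so optimality fails.

## 4 Conclusions

JMA for CQR tracks the best average on the scale of the excess error, even when estimation variance is a leading part of that error. Additional quantile levels reduce our bound on the cost of the non-smooth loss. We have not optimized the logarithmic exponents, and we do not claim that the exponent $1/3$ or the term $(\bar p/n)^2$ is sharp. Heavy-tailed covariates and levels tending to $0$ or $1$ are not covered. Numerical studies of the estimator are in Wang and Zou (2019).

## Appendix A. Assumptions and Lemmas

Write $\|v\|$ for the $L^2(P)$ norm of a scalar function. For $u\in\mathcal G_0$, let $\|u\|_1\le\|u\|\le\|u\|_\infty$ be the mean, root mean square and maximum of $\|u_1\|,\dots,\|u_K\|$. Fix $C_0\ge1$.

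**Assumption 1.** $E|y|<\infty$, $\|\mu\|\le C_0$, and $E\exp(h^2/C_0^2)\le2$ for every $h\in\mathcal H_0$ with $\|h\|=1$.

**Assumption 2.** The conditional density $f(\cdot\mid x)$ of $y$ is bounded by $C_0$ and is $C_0$-Lipschitz on $\mathbb R$. For $0\le m\le M$, the minimizer $g_m^*$ exists, and
$$E\{f(g^*_{m,k}(x)\mid x)v(x)^2\}\ge\|v\|^2/C_0\qquad\text{for all }k\text{ and all }v\in\mathbb R+\mathcal H_m.$$

**Assumption 3.** $\tau_{k+1}-\tau_k\ge1/(C_0K)$ for $k<K$.

**Assumption 4.** For $m\ge1$, let $x_{(m)}$ be the vector formed by an orthonormal basis of $\mathcal H_m$. Then $Z=(x_{(m)},y)$ has a positive density $\pi_m$ on $\mathbb R^{p_m+1}$, and
$$E\exp\frac{|\log\pi_m(Z+v)-\log\pi_m(Z)|}{C_0|v|}\le2\qquad(0<|v|\le1).$$
The fits are vertex solutions of their linear programs whenever such solutions exist.

Assumption 2 corresponds to the density and eigenvalue conditions of Wang and Zou, imposed also at $g^0$. Assumptions 1–3 allow discrete covariates. The density condition in Assumption 4 holds, for example, for Gaussian covariates with an independent normal, logistic or Student error.

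**Conventions.** Constants $c,C>0$ depend only on $C_0$. Let $q\ge4\log(nM)$ be a free parameter. We write $X\lesssim Y$ for $X\le q^CY$, and "w.h.p." means with probability at least $1-e^{-q}$.

We assume $\bar pq^{a_0}\le n$, where $a_0$ is sufficiently large compared with the finitely many exponents $C$ below. None of these depends on $a_0$. Replacing $q$ by $q^3$ changes only exponents, so we may intersect up to $e^q$ events that hold w.h.p.

**Notation.** Put $\psi_k(r)=\tau_k-1\{r\le0\}$, and let $P_n$ be the empirical measure. Define
$$S_n(g)[u]=\frac1K\sum_kP_n\{\psi_k(y-g_k)u_k\},\qquad \langle u,u'\rangle=\frac1K\sum_kE\{f(g_k^0\mid x)u_ku_k'\}.$$
Let $S$ be $S_n$ with $P$ in place of $P_n$. The norm $\|\cdot\|_f$ of this inner product is equivalent to $\|\cdot\|$. Let $\Pi_m$ be the corresponding orthogonal projection on $\mathcal G_m$. Define $\zeta_m\in\mathcal G_m$ by $\langle\zeta_m,u\rangle=S_n(g^0)[u]$ for all $u\in\mathcal G_m$. Set
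$$e_m=\Pi_mg^0-g^0,\qquad \hat u_m=\hat g_m-g^0,\qquad s_m=d_m+\sqrt{p_m/n}.$$
Then $\|e_m\|_f\asymp d_m$ and $n^{-1/2}\le s_m\le C$. A subscript $w$ denotes the $w$-weighted sum over $m$. Finally, let $\phi(u,z)=\ell(g^0+u,z)-\ell(g^0,z)$ and $\Phi(u)=P\phi(u,\cdot)$, so that $L(w)=\Phi(\hat u_w)$.

**Standard tools.** Besides the usual sub-Gaussian and Bernstein bounds, we use the following.

**(T1)** Suppose a class of sets is given by a fixed Boolean formula in at most $n^2$ inequalities, each affine in a $d$-dimensional parameter. It then cuts out at most $n^{Cd}$ subsets of $2n$ points. By the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), for $n'\le n$ and with probability at least $1-e^{-t}$, every set $A$ in the class satisfies
$$|P_{n'}A-PA|\le C\{\sqrt{PA\cdot D/n'}+D/n'\},\qquad D=d\log n+t .$$

**(T2)** Martingale differences satisfy $\|\sum_jX_j\|_{L^q}^2\le q\sum_j\|X_j\|_{L^q}^2$ (Rio, 2009).

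**(T3)** Let $\varphi(\cdot,z)$ be 1-Lipschitz and vanish at $0$, and let $\sigma_i$ be independent random signs. The $L^q$ norm of $\sup_v|(P_n-P)\varphi(v(x),z)|$ is at most four times that of $\sup_v|n^{-1}\sum_i\sigma_iv(x_i)|$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).

**(T4)** For a Poisson process $\Xi$ with nonatomic intensity $nP$, the Mecke formula (Last and Penrose, 2017, Chapter 4) reads
$$E\sum_{B\subset\Xi,\,|B|=d}F(B,\Xi\setminus B)=\frac{n^d}{d!}\int EF(B,\Xi)\,P^d(dB)\qquad(F\ge0).$$

Assumptions 1–2 are in force in all the lemmas.

**Lemma A.1.** *(i) $\|g_m^*-g^0\|_\infty\le Cd_m$. W.h.p., $\|\hat g_m-g_m^*\|_\infty\lesssim\sqrt{p_m/n}$ for all $m$, and $L(w)\ge c\|\hat u_w\|^2$ for all $w\in\mathcal W$.*

*(ii) W.h.p., $\|\hat u_m-e_m-\zeta_m\|\lesssim s_m^{3/2}$ for all $m$.*

**Lemma A.2.** *In each case of (3.1), w.h.p. $\|\hat g_m-\hat g_m^{-i}\|_1\lesssim\sqrt{r_np_m/n}$ for all $m$ and $i$.*

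Both lemmas also apply to any fixed subsample of size at least $n/4$.

**Lemma A.3.** *Fix $b\in\mathcal G_0$, vectors $v,v'\in\mathbb R^M$, and index sets $F_i\ni i$ of size at most $2n/3$. Let $\hat g_m^{-F}$ be the fit without the observations in $F$, and put*
$$U_i=b+\sum_mv_m(\hat g_m^{-i}-g_m^*)+\sum_mv_m'(\hat g_m^{-F_i}-g_m^*).$$
*In each case of (3.1), w.h.p.*
$$\Big|\frac1n\sum_i\{\phi(U_i,z_i)-\Phi(U_i)\}\Big|\lesssim\frac{\|b\|}{\sqrt n}+\sum_m(|v_m|+|v_m'|)\sqrt{\frac{r_np_m}n}.$$

**Lemma A.4.** *For nested candidates, w.h.p. $s_w\lesssim\|\hat u_w\|+n^{-1/2}$ for all $w\in\mathcal W$.*

## Appendix B. Proof of Lemma A.1

**Population bounds.** Put $R_k(v)=E\rho_{\tau_k}(y-v)$ and $\chi(t)=t^2/(1+t)$, which is convex and increasing on $[0,\infty)$. Fix $0\le m\le M$, and write $\bar g=g_m^*$.

For $v\in\mathbb R+\mathcal H_m$, the second derivative of $t\mapsto R_k(\bar g_k+tv)$ is $E\{f(\bar g_k+tv\mid x)v^2\}$. It lies in $[0,C_0\|v\|^2]$. Since $E|v|^3\le C\|v\|^3$, it is at least $c\|v\|^2$ when $|t|\|v\|\le c$. The first-order conditions therefore give $P(y\le\bar g_k)=\tau_k$ and
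$$\frac cK\sum_k\chi(\|u_k\|)\le R(\bar g+u)-R(\bar g)\le C\|u\|^2\qquad(u\in\mathcal G_m).\tag{B.1}$$

For $h\in\mathcal H_m$ and $b\in\mathbb R$, the increment $R_k(\bar g_k+h+b)-R_k(\bar g_k+h)$ differs from its value at $h=0$ by at most $\|h\|\min(C_0|b|,2)$. That value is at least $c\chi(|b|)$. Considering $|b|\le1$ and $|b|>1$ separately, we get, for $0\le\eta\le c$,
$$R_k(\bar g_k+h+b)-R_k(\bar g_k+h)\le\eta|b|\quad\Longrightarrow\quad|b|\le C(\|h\|+\eta).\tag{B.2}$$

By the Lipschitz condition, the conditional mass on either side of $\bar g_k(x)$ is at least $f(\bar g_k\mid x)^2/(2C_0)$. Assumption 2 and Cauchy–Schwarz then give
$$c\le\tau_k\le1-c,\qquad E[1\{y>\bar g_K\}v^2]\ge c\|v\|^2.\tag{B.3}$$

Apply (B.1) at $g^0$. It gives $R(g_m^*)-R(g^0)\le Cd_m^2$. As $d_m\le C_0$, the slope of $g_m^*-g^0$ has norm at most $Cd_m$. Each intercept of $g_m^*$ is optimal given the slope, so (B.2) with $\eta=0$ yields $\|g_m^*-g^0\|_\infty\le Cd_m$.

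**Uniform bounds.** Let $\mathcal V\subset\mathbb R+\mathcal H_0$ contain the constants and have dimension at most $p+2$, where $p\ge1$. For a fixed unit $v$ and index set $I$, $E\exp\{c\sum_{i\in I}v(x_i)^2\}\le2^{|I|}$. A union bound over $I$ and a $1/2$-net of the unit sphere shows that w.h.p.
$$\sum_{i\in I}v(x_i)^2\le C(p+q+|I|\log n)\|v\|^2\qquad\text{for all }I\text{ and }v\in\mathcal V.\tag{B.4}$$

Next consider sets $A=\{v_1(x)<y\le v_2(x)\}$ with $v_1,v_2\in\mathcal V\cup\{\pm\infty\}$. For a sample of size $n'\le n$, w.h.p., uniformly in $A$ and $v\in\mathcal V$,
$$|(P_{n'}-P)(v1_A)|\lesssim\{\sqrt{PA\cdot p/n'}+p/n'\}\|v\|.\tag{B.5}$$
To see this, take $\|v\|=1$ and clip $v$ at $\pm T$, with $T=C'\sqrt{\log n}$ and $C'$ large. For the clipped function, integrate (T1) for the sets $A\cap\{\pm v>t\}$ over $0<t<T$. The remainder has expectation at most $1/n$ in absolute value. Its empirical sum is at most $C(p+q)$, by (B.4) with $I=\{i:|v(x_i)|>T\}$.

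**Part (i).** Take $\mathcal V=\mathbb R+\mathcal H_m+\mathbb R\mu$ and $p=p_m$. By (B.5), the centered empirical risk at each level is $\eta$-Lipschitz on $\mathcal V$, with $\eta\lesssim\sqrt{p/n}$.

For $u=\hat g_m-g_m^*$, (B.1) and Jensen's inequality give $c\chi(\|u\|_1)\le\eta\|u\|_1$. Hence $\|u\|_1\le C\eta$, which also bounds the slope of $u$. Each fitted intercept minimizes its empirical risk given the slope, so (B.2) gives $\|u\|_\infty\le C\eta$. It follows that $\|\hat u_w\|_\infty\le C$, and then (B.1) gives $L(w)\ge c\|\hat u_w\|^2$.

**Part (ii).** Let $g,u\in\mathcal G_m$ with $\|g-g^0\|_\infty\lesssim s_m$. The region between $g_k$ and $g_k^0$ has probability $\lesssim s_m$. So (B.5) and the Lipschitz condition give
$$|S_n(g)[u]-S_n(g^0)[u]+\langle g-g^0,u\rangle|\lesssim s_m^{3/2}\|u\|.$$
Take $u=\hat u_m-e_m-\zeta_m\in\mathcal G_m$ and $g=\hat g_m-tu$ with $t>0$ small. Since $-S_n(g)$ is a subgradient of the empirical risk and $\hat g_m$ is a minimizer, $S_n(g)[u]\ge0$. Let $t\downarrow0$ and use $\langle e_m,u\rangle=0$. This gives $\|u\|_f^2\lesssim s_m^{3/2}\|u\|$. ∎

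## Appendix C. Proof of Lemma A.2

Fix $m$ and $i$, and write
$$p=p_m,\quad g=\hat g_m,\quad g'=\hat g_m^{-i},\quad\Delta=g-g',\quad\delta_k=\|\Delta_k\|,\quad\delta=\|\Delta\|_1 .$$
We may assume $\delta>0$. W.h.p. both fits are within $\varrho=q^C\sqrt{p/n}$ of $g_m^*$ in $\|\cdot\|_\infty$.

**Step 1: few residuals can change sign.** Let $r_{jk}$ and $r'_{jk}$ be the residuals of $g$ and $g'$. Optimality of $g'$ provides multipliers $a_{jk}\in\partial\rho_{\tau_k}(r'_{jk})$ such that $\sum_{j\ne i}\sum_ka_{jk}u_k(x_j)=0$ for all $u\in\mathcal G_m$. Optimality of $g$ then gives
$$\sum_{j\ne i}\sum_k\{\rho_{\tau_k}(r_{jk})-a_{jk}r_{jk}\}=K\sum_{j\neq i}\{\ell(g,z_j)-\ell(g',z_j)\}\le\mathcal E:=\sum_k|\Delta_k(x_i)|.\tag{C.1}$$
Each term on the left is at least $|r_{jk}|$ times the distance from $a_{jk}$ to $\{\tau_k-1,\tau_k\}$. It equals $|r_{jk}|$ if $r_{jk}r'_{jk}<0$.

For $t_k\ge0$, define
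$$A_k=\{0<\operatorname{sgn}(\Delta_k(x))(y-g_k'(x))<t_k,\ |\Delta_k(x)|\ge2t_k\}.\tag{C.2}$$
By Assumption 2 and Cauchy–Schwarz, there is a constant $c_1\in(0,1/2]$ such that $E[f(g^*_{m,k}\mid x)1\{|v|\ge2c_1\}]\ge c$ for every unit $v\in\mathbb R+\mathcal H_m$.

Take $t_k=c_1\delta_k$ if $\delta_k\ge\delta/2$, and $t_k=0$ otherwise. Then $t_k\le\varrho$, and $PA_k\ge t_k(c-2C_0\varrho)\ge ct_k/2$. An observation in $A_k$ changes sign at level $k$ and contributes at least $c_1\delta/2$ to (C.1). Therefore
$$\sum_kPA_k\ge cK\delta,\qquad\sum_k\#\{j\ne i:z_j\in A_k\}\le C\mathcal E/\delta.\tag{C.3}$$
By (B.4), $\mathcal E\lesssim K\sqrt p\,\delta$.

**Step 2: the first two cases of (3.1).** Suppose the levels are split into $G$ groups, of size at most $\lceil K/G\rceil\le n$, such that the $A_k$ within each group are disjoint. The union over a group belongs to a class as in (T1), with $2p+3\lceil K/G\rceil$ parameters. One event covers all the groups. Summing the resulting lower bounds on the counts and using (C.3), we obtain
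$$nK\delta\lesssim K\sqrt p+Gp+K.$$
The choice $G=K$ is always allowed. It gives $\delta\lesssim p/n$, which proves the first case.

Under Assumption 3, consecutive intercepts of $g_m^*$ differ by at least $1/(C_0^2K)$. Group the levels by their residue modulo $G=\lceil6C_0^2K\varrho\rceil$. Within a group the intercepts of $g'$ are at least $4\varrho$ apart, so the $A_k$ are disjoint. Hence
$$n\delta\lesssim\sqrt p+p/K+p^{3/2}/\sqrt n,\tag{C.4}$$
which proves the second case.

**Step 3: the third case, and the geometry of a fit.** We must replace $p/K$ in (C.4) by $p^{2/3}K^{-1/3}$. Put
$$N=\lceil q^{C_1}(K^2+Kp^{3/2}/\sqrt n)\rceil,\qquad d=p+K,$$
with $C_1$ fixed in Step 4. The desired bound follows from (C.4) unless $K\le\sqrt p$, $G=1$ and $N\le p$. Assume these three conditions. Then $K\sqrt{p/n}\le1$, and (C.4) gives
$$\max_k\delta_k\le K\delta\le\lambda:=q^Cp/n\le\varrho .$$

For the rest of this proof, $x$ means $x_{(m)}$. Let $\mathbf e_k$ be the coordinate vectors of $\mathbb R^K$. A *basis* $B$ is a set of $d$ points $z=(x,y)$, with labels $k(z)$, such that the matrix $D_B$ with columns $(\mathbf e_{k(z)},x)$ is invertible. Let $g^B$ be the predictor satisfying $g^B_{k(z)}(x)=y$ on $B$. Call $B$ *regular* if
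$$\|g^B-g_m^*\|_\infty\le\varrho\quad\text{and}\quad\|D_B\|_{\rm op}\le q^C\sqrt p .$$
The intercepts of a regular $g^B$ increase with gaps of at least $4\varrho$. Almost surely, no sample point outside $B$ lies on any of its $K$ hyperplanes. By (B.4), w.h.p. each of our two vertex fits comes from a unique regular basis.

For a finite set $Z$ of points, put
$$V(Z)=\sum_{z\in Z}\sum_k\psi_k(y-g_k^B(x))\,(\mathbf e_k,x).$$
Let $V_B$ be the same sum over $z\in B$ and $k\ne k(z)$. For $\gamma\in\mathbb R^K$, define
$$a(Z,\gamma)=D_B^{-1}\{(\gamma,0)-V_B-V(Z)\},\qquad Q_B=\prod_{z\in B}[\tau_{k(z)}-1,\tau_{k(z)}].$$
If $g^B$ is a fit to $B\cup Z$, its multipliers on $B$ are $a(Z,0)\in Q_B$. For each label, set aside the lexicographically first point of $B$ with that label. Call the other $p$ coordinates *free*, and denote them by a superscript $\mathrm f$.

Let $T_B=\{\min_k|y-g_k^B(x)|\le\lambda\}$. Let $\mathcal U_l(B)$ be the set of $u\in\mathcal G_m$ such that $u_{k(z)}(x)\neq0$ for at most $l$ points of $B$. It is a union of $\binom dl$ subspaces of dimension $l$.

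**Claim.** *W.h.p., for each of the two fits, its basis $B$, its multipliers, and the set $Z$ of its other sample points in $T_B$ satisfy the following for all integers $N\le l\le d$.*

- *(P1) At most $l$ free multipliers are within $l/(20p)$ of an endpoint of their interval.*
- *(P2) At most $l$ points of $Z$ have $\min_k|y-g_k^B(x)|\le l/(20C_0nK)$.*
- *(P3) $|Z\cap A|\ge cn\,PA-Cl\log n$ for every union $A=\bigcup_kA_k$ of sets (C.2) formed from $g^B$, an element of $\mathcal U_l(B)$, and widths $t_k\le\lambda$.*

**Step 4: proof of the Claim.** We treat sample size $n$; the case $n-1$ is the same. The idea is to compare the actual configuration with one in which $B$ is fixed and the free multipliers are uniform.

Fix a regular $B$ and a Poisson process $\Xi$ of intensity $nP$. The sets $Z=\Xi\cap T_B$ and $Z_o=\Xi\setminus T_B$ are independent. Let $\mathcal A(Z)$ be the set of free multiplier vectors, in their unit cube, for which one of (P1)–(P3) fails for some $l$. We have
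$$E\operatorname{vol}\mathcal A(Z)\le Ce^{-N}.\tag{C.5}$$
Indeed, with uniform multipliers the counts in (P1) and (P2) are binomial and Poisson with means at most $l/10$. Each exceeds $l$ with probability at most $e^{-l}$. For (P3), condition on $|\Xi|$, which lies in $[n/2,2n]$ except with probability $e^{-cn}$. Then apply (T1) to each subspace, with $l+K\le2l$ parameters and $t=2l\log n$. Summing over $l$ proves (C.5).

Call $Z$ *tame* if the last $p$ coordinates of $V(Z)$ have norm at most $q^CK^2p$. By (T1), w.h.p. every set $T_B$ contains $\lesssim Kp$ sample points. So (B.4) shows that, for a suitable $C$, the actual $Z$ is tame w.h.p. The same argument, conditionally on $|\Xi|$, shows that the Poisson $Z$ is tame with probability at least $1/2$.

*A shift inequality.* For $u\in\mathbb R^p$ with $|u|\lesssim K^2p$ and every Borel set $\mathcal S$,
$$\Pr\{V(Z_o)+(0,u)\in\mathcal S\}\le e^\kappa\Pr\{V(Z_o)\in\mathcal S\}+\iota,\tag{C.6}$$
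where $\kappa\lesssim Kp^{3/2}/\sqrt n$ and $\iota=2e^{-q^3p}$.

To prove this, let $H=\{y>g_K^B(x)+\lambda\}$. By (B.3), $PH\ge c$. Condition on the points outside $H$ and on $n_1=|\Xi\cap H|$, which lies in $[cn,2n]$ except with probability $e^{-cn}$. Let $\beta$ be the slope vector of $g^B$, so $|\beta|\le C$. Translate each point in $H$ by
$$\tilde v=(v,\beta^Tv),\qquad v=\frac u{n_1\sum_k\tau_k},\qquad|\tilde v|\lesssim\frac{Kp}n .$$
This preserves $H$ and all residuals, and it adds $(0,u)$ to $V(Z_o)$.

The log likelihood ratio is a sum of $n_1$ independent copies of $Y=\log\pi_m(z)-\log\pi_m(z+\tilde v)$, with $z$ conditioned on $H$. By Assumption 4, $Y$ has sub-exponential norm at most $C|\tilde v|$. Since $Ee^{-Y}=1$, we have $EY=E(e^{-Y}-1+Y)\le C|\tilde v|^2$. By Bernstein's inequality, the sum is at most
$$Cn|\tilde v|^2+C|\tilde v|\sqrt{nq^3p}\lesssim Kp^{3/2}/\sqrt n$$
except with probability $e^{-q^3p}$. This proves (C.6).

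*Comparison with uniform multipliers.* Fix tame sets $Z,Z'\subset T_B$. Write $a=a(Z\cup Z_o,0)$ and $a'(\gamma)=a(Z'\cup Z_o,\gamma)$. For $\omega\in[-1,1]^d$, define $\gamma=\gamma(\omega)$ and $u=u(\omega)$ by
$$(\gamma,-u)=D_B\omega-V(Z)+V(Z').$$
Then $|u|\lesssim K^2p$, and $a+\omega$ equals $a'(\gamma)$ with $V(Z_o)$ replaced by $V(Z_o)+(0,u)$.

Let $Q_B^\circ$ be the interior of $Q_B$. For $a\in Q_B$, the set of $\omega\in[-1,1]^d$ with $a+\omega\in Q_B^\circ$ has volume one. Thus (C.6) gives
$$\begin{aligned}\Pr\{a\in Q_B,\ a^{\rm f}\in\mathcal A(Z)\}&\le2^d\iota+e^\kappa\int_{[-1,1]^d}\Pr\{a'(\gamma)\in Q_B^\circ,\ a'(\gamma)^{\rm f}-\omega^{\rm f}\in\mathcal A(Z)\}\,d\omega\\&\le2^d\iota+e^\kappa\operatorname{vol}\mathcal A(Z)\int_{\mathbb R^K}\Pr\{a'(\gamma)\in Q_B^\circ\}\,d\gamma .\end{aligned}$$
The second line uses the change of variables $\omega\mapsto(\omega^{\rm f},\gamma)$. It has unit Jacobian, because $\gamma_k$ is a constant plus the sum of the coordinates of $\omega$ with label $k$.

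Now average over $Z$, and over an independent copy $Z'$ conditioned to be tame. By (C.5),
$$\Pr\{Z\text{ tame},\ a(\Xi,0)\in Q_B,\ a(\Xi,0)^{\rm f}\in\mathcal A(Z)\}\le2^d\iota+Ce^{\kappa-N}\int\Pr\{a(\Xi,\gamma)\in Q_B^\circ\}\,d\gamma.\tag{C.7}$$

*Summation over bases.* Suppose $B\subset\Xi$ and $a(\Xi\setminus B,\gamma)\in Q_B^\circ$. The multipliers are interior and $D_B$ is invertible, so $g^B$ is the unique minimizer of
$$\sum_{z\in\Xi}\sum_k\rho_{\tau_k}(y-b_k-x^T\beta)+\sum_k\gamma_kb_k .$$
Hence, for each $\gamma$, at most one regular basis has this property. None has it unless $\max_k|\gamma_k|\le|\Xi|$.

Integrate (C.7) over regular labelled bases and apply (T4) to both sides. The total mass of labelled bases is at most $(nK)^d$. Also $E(2|\Xi|)^K\le(4n)^K$ and $\Pr(|\Xi|=n)\ge1/(3\sqrt n)$. Thus the probability that a sample of size $n$ has a regular optimal basis, with tame $Z$, that violates the Claim is at most
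$$3\sqrt n\,\{(2nK)^d\iota+Ce^{\kappa-N}(4n)^K\}.$$
This is at most $e^{-2q}$ if $C_1$ is large enough. The Claim follows.

**Step 5: conclusion.** Let $B$ be the basis of $g'$. Let $l_0$ be the number of its points with $\Delta_{k(z)}(x)\ne0$, and put $l=\max(l_0,N)$. Then $\Delta\in\mathcal U_l(B)$.

The vector $x_i$ is independent of $B$. Its projection on a fixed subspace of dimension at most $j$ has norm at most $C\sqrt{j+t}$ with probability at least $1-e^{-t}$. A union bound over $j$ and the subspaces forming $\mathcal U_j(B)$ gives, w.h.p., $\mathcal E\lesssim K\sqrt l\,\delta$. The $A_k$ are disjoint and $l\ge K^2$, so (C.3) and (P3) yield
$$nK\delta\lesssim K\sqrt l+l\le2l,\qquad\text{and hence}\qquad\mathcal E\lesssim l^{3/2}/n.\tag{C.8}$$

Suppose $l>8N$, so that $l=l_0$. Apply (P1) to $g'$ and (P2) to $g$, both at $l'=\lfloor l/8\rfloor\ge K$. At least $l-2l'-K\ge l/2$ of the $l_0$ points then have both of the following properties:

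- their multiplier is at distance at least $l'/(20p)$ from the endpoints;
- their residual under $g$, at their label, is at least $l'/(20C_0nK)$ in absolute value.

For the second property, note that a point in the basis of $g$ with a different label has residual at least $4\varrho$.

By (C.1) and (C.8), $l^3/(npK)\lesssim l^{3/2}/n$, so $l\lesssim(pK)^{2/3}$. In all cases, therefore, $l\lesssim N+(pK)^{2/3}$. Now (C.8) and $K\le\sqrt p$ give
$$n\delta\lesssim\sqrt p+p^{2/3}K^{-1/3}+p^{3/2}/\sqrt n .$$
This proves the third case. ∎

## Appendix D. Proof of Lemma A.3

Use Lemmas A.1 and A.2 with $q^3$ in place of $q$. In $U_i$, replace each estimation error by zero if it exceeds the bound in Lemma A.1(i), which is at most one. W.h.p. this changes nothing.

Put $W_i=\phi(U_i,z_i)-\Phi(U_i)$. Since $U_i$ does not involve $z_i$, we have $E(W_i\mid z_j,j\ne i)=0$. For $j\ne i$, let $W_i^{(j)}$ be obtained by replacing $z_j$ with an independent copy.

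The $L^q(P)$ norm of $\phi(u,\cdot)-\phi(u',\cdot)$ is at most $C\sqrt q\|u-u'\|_1$. Compare the fits before and after the replacement with the fit that omits $z_j$. With $\bar v_m=|v_m|+|v_m'|$, we obtain
$$\alpha:=\max_i\|W_i\|_{L^q}\lesssim\|b\|+\sum_m\bar v_m\sqrt{\frac{p_m}n},\qquad\beta:=\max_{i\ne j}\|W_i-W_i^{(j)}\|_{L^q}\lesssim\sum_m\bar v_m\sqrt{\frac{r_np_m}n}.$$
The exceptional events contribute $\lesssim e^{-q^2}\sum_m\bar v_m$, which is absorbed because $r_n\ge1/n$.

We now follow Bousquet, Klochkov and Zhivotovskiy (2020). For $0\le l\le J=\lceil\log_2n\rceil$, partition the indices into consecutive blocks of length $2^l$, the last possibly shorter. Let $W_i^l$ be the conditional expectation of $W_i$ given $z_i$ and the observations outside the block containing $i$. Thus $W_i^0=W_i$ and $W_i^J=E(W_i\mid z_i)$.

The difference $W_i^l-W_i^{l+1}$ is a sum of at most $2^l$ martingale differences, each of $L^q$ norm at most $\beta$. By (T2), its norm is at most $\sqrt{q2^l}\beta$. Within a block of level $l$, these differences are independent and centered given the observations outside the block. By (T2) again, their sum has norm at most $q2^l\beta$. Summing over blocks and levels gives
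$$\Big\|\sum_iW_i\Big\|_{L^q}\le\sqrt{qn}\,\alpha+2qnJ\beta .$$
Markov's inequality completes the proof. ∎

## Appendix E. Proof of Lemma A.4

For deterministic $u$, the quantity $\langle u,\zeta_j\rangle=S_n(g^0)[\Pi_ju]$ is an average of independent centered sub-Gaussian variables. So w.h.p., for all $m$ and $j$,
$$|\langle e_m,\zeta_j\rangle|+|\langle g_m^*-g^0,\zeta_j\rangle|\lesssim d_m/\sqrt n.\tag{E.1}$$

Let $x_{(j)}$ be the vector of an orthonormal basis of $\mathcal H_j$. Put $X_i=K^{-1}\sum_k\psi_k(y_i-g_k^0(x_i))\,x_{i(j)}$ and $T_i=X_1+\dots+X_i$. The $X_i$ are centered and sub-Gaussian, and $E|X_i|^2\ge cp_j$ by (B.3). Expand
$$|T_n|^2=\sum_i|X_i|^2+2\sum_iX_i^TT_{i-1}.$$
The terms of the two sums have $L^q$ norms at most $Cqp_j$ and $Cq\sqrt{np_j}$, respectively. By (T2), w.h.p. $|T_n|^2\ge cnp_j-q^C(p_j\sqrt n+n\sqrt{p_j})$. Since $\|\zeta_j\|_f\ge c|T_n|/n$, there is a constant $C_2$ such that w.h.p.
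$$\|\zeta_j\|_f\ge c\sqrt{p_j/n}\qquad\text{whenever }p_j\ge q^{C_2}.\tag{E.2}$$

Let $\eta=q^{-C_3}$, with $C_3\ge C_2$ to be chosen. Until then, implied exponents do not depend on $C_3$. We may assume $\bar p/n\le\eta^4$. Call model $m$ *fine* if $d_m\le\eta$, and *coarse* otherwise. For fine models, Lemma A.1(ii) gives
$$\|\hat u_m-e_m-\zeta_m\|\lesssim\sqrt\eta\,s_m.\tag{E.3}$$
For $w\in\mathcal W$, put
$$\sigma=\sum_mw_m\min(d_m,\eta)+\sum_{m\text{ fine}}w_m\sqrt{p_m/n},\qquad X=\|\hat u_w\|+n^{-1/2}+\sqrt\eta\,\sigma .$$

**Bias.** Let $0<t<\eta$, and let $j$ be the last index with $d_j>t$, if there is one. For $m\le j$, nesting gives $\langle\hat u_m,e_j\rangle=\|e_j\|_f^2$. Every $m>j$ is fine, and $\langle e_m,e_j\rangle=\|e_m\|_f^2\ge0$. Pairing $\hat u_w$ with $e_j/\|e_j\|_f$ and using (E.1) and (E.3), we find
$$t\sum_{m:\,d_m>t}w_m\lesssim X .$$
Divide by $t$ and integrate, bounding the sum by one for $t\le n^{-1/2}$. This shows that the first sum in $\sigma$ is $\lesssim X$.

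**Variance.** Let $j$ be fine with $p_j\ge\eta^{-4}$. By (E.2), $n^{-1/2}\le C\eta^2\|\zeta_j\|_f$.

For coarse $m$, (E.1) and Lemma A.1(i) give $|\langle\hat u_m,\zeta_j\rangle|\lesssim\eta^2\|\zeta_j\|_f$. The coarse models have total weight at most $\sigma/\eta$. For fine $m$, nesting gives $\langle\zeta_m,\zeta_j\rangle=\|\zeta_{\min(m,j)}\|_f^2$. Hence, by (E.1) and (E.3),
$$\langle\hat u_m,\zeta_j\rangle\ge\|\zeta_{\min(m,j)}\|_f^2-q^C\sqrt\eta\,s_m\|\zeta_j\|_f .$$
Pairing $\hat u_w$ with $\zeta_j/\|\zeta_j\|_f$ therefore gives $\sqrt{p_j/n}\sum_{m\ge j}w_m\lesssim X$. Integrating as before, the second sum in $\sigma$ is at most $\eta^{-2}n^{-1/2}+q^CX$.

Together these bounds give $\sigma\le\eta^{-2}n^{-1/2}+q^{C_4}X$. Choose $C_3$ so that $q^{C_4}\sqrt\eta\le1/2$. Then $\sigma\lesssim\|\hat u_w\|+n^{-1/2}$. The lemma follows because $s_w\le C\sigma/\eta$. ∎

## Appendix F. Proof of Theorem 3.1

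Here $M\le\bar p\le n$. Put $q_0=8\log n$. By Lemmas A.1 and A.4 with $q=q_0$, with probability at least $1-e^{-q_0}$,
$$\|\hat u_m\|\le q_0^Cs_m\quad\text{for all }m,\qquad s_w^2\le q_0^C\{L(w)+1/n\}\quad\text{for all }w\in\mathcal W.\tag{F.1}$$
On $\mathbb R^M$ define the convex functions
$$\Psi_n(v)=\frac1n\sum_i\phi\Big(\sum_mv_m(\hat g_m^{-i}-g^0),z_i\Big),\qquad\Psi(v)=\Phi(\hat u_v).$$
On $\mathcal W$ we have $\Psi=L$, and $\Psi_n-CV_n$ is constant.

Let $N$ be a positive integer, and take $q=4Nq_0$. For each fixed $v$, Lemmas A.1–A.3 give, w.h.p.,
$$|\Psi_n(v)-\Psi(v)|\lesssim\sqrt{r_n}\sum_m|v_m|s_m.\tag{F.2}$$

Given $w\in\mathcal W$, choose a power of two $\sigma\in[s_w,2s_w]$. Consider a random vector that equals $\sigma/s_m$ times the $m$th coordinate vector with probability $w_ms_m/\sigma$, and is zero otherwise. Let $Y$ and $Y'$ be independent averages of $N$ independent copies of it. Write $E_*$ for expectation over these auxiliary vectors. Then
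$$E_*Y=w,\qquad E_*\|\hat u_Y-\hat u_w\|^2\le q_0^C\sigma^2/N .$$

As $w$ varies, $Y$ and $2Y-Y'$ range over a deterministic set of size at most $C(M+1)^{2N}\log n\le e^q$. So w.h.p. (F.2) holds at all these points. For the points arising from a given $w$, the error is at most $\theta=q^C\sqrt{r_n}\sigma$.

Convexity gives
$$2E_*\Psi_n(Y)-E_*\Psi_n(2Y-Y')\le\Psi_n(w)\le E_*\Psi_n(Y).$$
For the left inequality, use $2\Psi_n(Y)\le\Psi_n(w)+\Psi_n(2Y-w)$ and then Jensen's inequality in $Y'$.

The second derivative of $\Phi$ in any direction $u$ is at most $C_0\|u\|^2$. Hence both $E_*\Psi(Y)$ and $E_*\Psi(2Y-Y')$ lie between $L(w)$ and $L(w)+q_0^C\sigma^2/N$. Consequently, for all $w\in\mathcal W$,
$$|\Psi_n(w)-L(w)|\le q_0^C\sigma^2/N+3\theta\le q_0^Cs_w^2/N+Nq^Cr_n .$$
Take $N=\lceil q_0^{C_5}/\epsilon\rceil$ with $C_5$ large. By (F.1) and $r_n\ge1/n$, for $a$ large enough,
$$|\Psi_n(w)-L(w)|\le\frac\epsilon3L(w)+\frac{\Lambda r_n}3\qquad(w\in\mathcal W).$$
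For large $a$, the condition $\Lambda\bar p\le n$ also ensures $\bar pq^{a_0}\le n$. Since $\hat w$ minimizes $\Psi_n$ on $\mathcal W$, the theorem follows. ∎

## Appendix G. Proofs of Theorem 3.2 and Corollary 3.1

**Proof of Theorem 3.2.** Take $q=4\log(nM)$. For the analysis only, split the sample into $V$ nearly equal folds, where $2\le V\le\bar p+2$. Put
$$\theta=\frac{\bar p}{nV}+\sqrt{\frac{\bar pr_n}n},\qquad\theta'=\min\Big\{\frac{VM}n,\sqrt{\frac Vn}\Big\}.$$

For a fold $F$, let $S_F$ and $S_{F^c}$ be the scores computed on $F$ and on its complement. Then $S_n-S_{F^c}=(|F|/n)(S_F-S_{F^c})$. Apply Lemma A.1(ii), with $\mathcal H_m$ in the role of $\mathcal H_0$, to the full sample and to $F^c$. Together with (B.5), this gives, w.h.p.,
$$\|\hat g_m-\hat g_m^{-F}\|^2\lesssim\frac{p_m}{nV}+\Big(\frac{p_m}n\Big)^{3/2}\le\theta .$$
The same bound holds for $\eta_m^i=\hat g_m^{-i}-\hat g_m^{-F}$, where $F$ is the fold containing $i$.

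Put $u_w^F=\sum_mw_m\hat g_m^{-F}-g^0$, and let $0<t\le1/2$. By convexity, suppressing the argument $z_i$,
$$(1+t)\phi\Big(\frac{u_w^F}{1+t}\Big)-t\phi\Big(-\frac{\eta_w^i}t\Big)\le\phi(u_w^F+\eta_w^i)\le(1-t)\phi\Big(\frac{u_w^F}{1-t}\Big)+t\phi\Big(\frac{\eta_w^i}t\Big).\tag{G.1}$$
The average over $i$ of the middle term is $\Psi_n(w)$, as defined in Appendix F. By convexity, Lemma A.3 and (B.1), w.h.p.
$$\sup_w\frac tn\sum_i\phi(\pm\eta_w^i/t,z_i)\le\max_m\frac tn\sum_i\phi(\pm\eta_m^i/t,z_i)\lesssim\theta/t .$$

Now condition on the observations outside $F$, and let $\lambda=1/(1\pm t)$. The fits $\hat g_m^{-F}$ are then fixed, and w.h.p. they lie within distance $C$ of $g^0$. Apply (T3) at each level, and use the sub-Gaussian bound for a maximum over the $M$ vertices. Averaging the $L^q$ bounds over the levels gives, w.h.p.,
$$\sup_w|(P_F-P)\phi(\lambda u_w^F,\cdot)|\lesssim\sqrt{V/n}.$$
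If $VM\le n$, we may also apply (B.5) to the span of $1$, $\mu$ and the $M$ fitted slopes. Integrating the score along a segment bounds the deviation at $w$ by $q^C\|u_w^F\|\sqrt{VM/n}$, uniformly in $w$. In either case,
$$|(P_F-P)\phi(\lambda u_w^F,\cdot)|\le t\|u_w^F\|^2+q^C\theta'/t\qquad(w\in\mathcal W).$$

We have $|\Phi(u)-\Phi(u')|\le C(\|u\|+\|u'\|)\|u-u'\|$. Lemma A.1(i) also gives $\|u_w^F\|^2\le CL(w)+q^C\theta$. Hence
$$|\lambda^{-1}\Phi(\lambda u_w^F)-L(w)|\le CtL(w)+q^C\theta/t .$$
Averaging (G.1) over $i$ now yields
$$|\Psi_n(w)-L(w)|\le CtL(w)+q^C(\theta+\theta')/t\qquad(w\in\mathcal W).$$
Take $t=c\epsilon$, and let $V$ be the better of $2+\lfloor\sqrt{\bar p/M}\rfloor$ and $2+\lfloor(\bar p^2/n)^{1/3}\rfloor$. Since $\hat w$ minimizes $\Psi_n$, the theorem follows. ∎

**Proof of Corollary 3.1.** Take $\epsilon=1/\log n$ and $a'$ sufficiently large.

For (i), the density bound and (B.3) give $R(g^0)\ge c$. The remainder in Theorem 3.2 is at most $C\log^{a+1}(nM)(\bar p/n+n^{-1/2})$, which tends to zero.

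For (ii), (F.1) gives $\inf_wL(w)\ge q_0^{-C}\xi_n-1/n$ with probability tending to one. This dominates the remainder in Theorem 3.1. ∎
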